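\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Span}{span}

\title{When Does Width $\sqrt N$ Connect All Solutions of a Deep Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Br\'echet and Mondelli asked whether a deep network trained on $N$ samples has connected
sublevel sets as soon as its width is of order $\sqrt N$. We determine the worst-case width
threshold for the standard smooth activations (sigmoid, tanh, softplus, GELU, SiLU), and find that
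it depends on gating. For scalar outputs and any fixed number of hidden layers greater than one, we
prove that: \emph{(i)} if the last hidden layer is gated, as in GLU or SwiGLU, the threshold is
$\sqrt N$ up to an \emph{additive} constant, and \emph{(ii)} without gates, it is of order $N$.
Above the threshold, any two parameter vectors are joined by a path with arbitrarily small barrier,
for all distinct inputs, all labels and all convex losses. Below it, two global minima can be
separated by a barrier of nearly the largest possible height. In both cases the deciding quantity
is the number of top-layer weights in which the output is linear. All the other weights can be
locked by a number of samples proportional to the width.
\end{abstract}

\section{Introduction}

Independently trained neural networks can usually be joined by a curve of low loss
\cite{draxler,garipov}. The strongest explanation one could hope for is that all sublevel sets of
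the loss are connected, since this involves neither the optimizer nor the particular solutions. On
arbitrary data, this is known for pyramidal networks with activations such as leaky ReLU when the
first layer has $N+1$ neurons, $N$ being the sample size \cite{N19,N21}. Fitting the data takes far
less: two hidden layers of width $O(\sqrt N)$ are enough \cite{madden,yun}.

Nguyen, Br\'echet and Mondelli \cite{NBM} related the two problems. They showed that width of order
$\sqrt N$ connects those solutions whose features remain useful after some neurons are deleted.
They then asked whether, in a deep network, this width already makes \emph{all} sublevel sets
connected. We answer the question for smooth activations, both for the plain networks of
\cite{NBM} and for networks with gated layers \cite{dauphin,shazeer}, which are now common in large
language models.

\medskip\noindent{\bf Main contributions.}
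Consider a network with $L\ge3$ layers, width $n$ and one output.
\begin{itemize}
\item If the last hidden layer is gated, then $n\ge\sqrt N+1$ rules out all barriers
(Theorem \ref{thm:upper}). Nothing is assumed about features, norms or training, and the inputs
need only be distinct. The theorem also covers several outputs and unequal widths.
\item This is sharp up to an additive term. For $5\le n\le\sqrt N-36L^2$ there are datasets with
barriers, even if every hidden layer is gated (Theorem \ref{thm:lower}).
\item For plain networks, barriers occur for all $5\le n\le N/(72L^2)$ (Theorem \ref{thm:lower}).
Thus the question of \cite{NBM} has a negative answer in its original model. The barrier is almost
as high as the loss of the zero network. It survives perturbations of the data and permutations of
the neurons (Corollary \ref{cor:perm}).
\end{itemize}
So gating a single layer lowers the required width from order $N$ to $\sqrt N$. Further gated
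layers do not even improve the leading constant, as long as $L=o(N^{1/4})$.

\medskip\noindent{\bf Proof techniques.}
The output of a gated network is linear in about $n^2$ weights of its last hidden layer. We show
that this linear map is onto for a dense and \emph{connected} set of values of the other weights.
This part builds on the generic rank argument of \cite{NMH} and on the spare neuron of \cite{N21}.

Most of the work goes into the lower bounds. There, order $Ln^2$ weights must be locked by
$O(L^2n)$ equations, which is impossible at first order. We take a network made of $n$ parallel
channels, and inputs that excite only five channels at a time. On such inputs the first variations
of the output span a space whose dimension is independent of $n$. The second variation contains a
function outside this space, and its coefficient is a sum of squares of all the weights that leak
from the five channels into the others. This yields a second-order certificate of the kind known
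in rigidity theory as prestress stability \cite{CW}.

\section{Further Related Work}

Spurious valleys are absent when order $N$ neurons feed the output \cite{LDS,NMH,VBB}. Smaller
widths suffice for linearly independent inputs \cite{N19}, and for shallow networks with polynomial
activations \cite{VBB}. For shallow ReLU networks with regularization, barriers decay as the width
grows \cite{baturin,FB}. Under mild over-parameterization, the landscape is known to be well
behaved near initialization \cite{BAM} and in most activation regions \cite{KMTM}. On the negative
side, disconnected minima and suboptimal basins have been constructed for one hidden layer
\cite{kuditipudi,LDS,N21}. The difficulty in the deep case is that any two consecutive hidden layers
have enough weights to refit the whole sample, so all layers have to be locked at once.

Fiat, Malach and Shalev-Shwartz \cite{FMS} used the linearity of gated units to study memorization
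and training in shallow networks with frozen random gates. More recent explanations of the benefit
of gating concern kernel conditioning \cite{lyu} and approximation rates \cite{queiruga}. These
works do not address the connectivity of sublevel sets.

\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$. We consider networks with $L\ge3$ layers of widths $n_0,\dots,n_L$, and
write $H=L-1$ for the number of hidden layers. The features are $f_0=x$ and, for $l\in[H]$,
\[
f_l=\begin{cases}
\sigma(W_l^Tf_{l-1}+b_l) & \text{if layer $l$ is plain},\\
\sigma(W_l^Tf_{l-1}+b_l)\odot(V_l^Tf_{l-1}+c_l) & \text{if layer $l$ is gated}.
\end{cases}
\]
The output is $f_L=W_L^Tf_H$. Here $W_l,V_l\in\RR^{n_{l-1}\times n_l}$, $b_l,c_l\in\RR^{n_l}$, and
$\odot$ is the entrywise product. A plain layer is a gated one with $V_l=0$ and $c_l=\mathbf 1$
held fixed. A network is \emph{plain} if all its hidden layers are plain. It is \emph{gated} if
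layer $H$ is gated, each of the other hidden layers being of either type.

\begin{assumption}\label{ass}
The activation $\sigma$ is real analytic on $\RR$ and has a finite limit $\kappa_-$ at $-\infty$.
There is a pair $(\kappa_1,\kappa_0)\ne(0,\kappa_-)$ such that
$\rho(t)=\sigma(t)-\kappa_1t-\kappa_0$ and $\rho'(t)$ are $O(t^{-m})$ as $t\to+\infty$, for every
$m$.
\end{assumption}

This is assumed throughout. It holds for sigmoid, tanh, erf, softplus, GELU, SiLU and Mish.

Given samples $(x^j,y^j)_{j\in[N]}$ with distinct inputs, the loss at the parameter $\theta$ is
\[
\Phi(\theta)=\frac1N\sum_{j=1}^N\Psi\big(f_L(\theta,x^j),y^j\big),
\]
where $\Psi$ is real valued and convex in its first argument. We say that $\Phi$ has \emph{no
barriers} if every strict sublevel set $\{\Phi<\alpha\}$ is connected. These sets are open.
Hence, equivalently, for all $\theta_0,\theta_1$ and $\epsilon>0$ there is a piecewise linear path
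from $\theta_0$ to $\theta_1$ on which
\[
\Phi\le\max\big(\Phi(\theta_0),\Phi(\theta_1)\big)+\epsilon .
\]
This is the form of guarantee that \cite{NBM} obtains for special pairs of points.

We use freely that a nonzero real analytic function on $\RR^m$ vanishes only on a null set, and
that a product of such functions is nonzero. Norms of vectors are Euclidean.

\section{Main Results: Statement and Discussion}

The following two theorems are proved in Sections \ref{sec:upper} and \ref{sec:lower}.

\begin{theorem}\label{thm:upper}
Let all hidden layers have at least two neurons. Suppose that the network is gated and
\[
n_{L-1}\ \ge\ n_L\left\lceil \frac{N}{n_{L-2}}\right\rceil+1,
\]
or that it is plain and $n_{L-1}\ge N+1$. Then $\Phi$ has no barriers.
\end{theorem}

The plain case is a variant of \cite{N21,NMH}, included for comparison. For $N=60000$ and ten
outputs, the gated case applies as soon as the last two hidden layers have $780$ neurons each.

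\begin{theorem}\label{thm:lower}
Let $n_0=\dots=n_{L-1}=n\ge5$ and $n_L=1$, and let $\Psi$ be the square loss. Put
\[
N_0=\begin{cases}72L^2n&\text{for a plain network},\\ n^2+72L^2n&\text{for a gated network}.\end{cases}
\]
For every $N\ge N_0$ and $\delta\in(0,1)$ there are $N$ samples with distinct inputs, and two
parameters $\theta_0,\theta_1$ of zero loss, such that every continuous path $\theta(t)$ from
$\theta_0$ to $\theta_1$ satisfies
\begin{equation}\label{eq:barrier}
\max_t\Phi(\theta(t))\ \ge\ (1-\delta)\,\Phi(0)\ >\ 0 .
\end{equation}
The bound \eqref{eq:barrier} persists under all sufficiently small perturbations of the inputs and
labels.
\end{theorem}

The height in \eqref{eq:barrier} is essentially the largest possible. Indeed, one can always shrink
$W_L$ to zero, move the other weights, and restore $W_L$. By convexity, this path between global
minima has loss at most $\Phi(0)$. Barriers for input dimension $n_0>n$ follow by padding the
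inputs with zeros.

\medskip\noindent{\bf The threshold, and memorization capacity.}
Define the \emph{connectivity capacity} $\mathsf C$ of an architecture as the largest $N$ such that
$\Phi$ has no barriers for all samples of size at most $N$ and all convex losses. The two theorems
immediately give the following.

\begin{corollary}\label{cor:cap}
For the widths of Theorem \ref{thm:lower},
\[
n-1\le\mathsf C_{\rm plain}<72L^2n,\qquad\qquad n^2-n\le\mathsf C_{\rm gated}<n^2+72L^2n .
\]
In particular, for gated networks $n\ge\sqrt N+1$ excludes barriers, and $n\le\sqrt N-36L^2$ does
not.
\end{corollary}

A plain network memorizes order $n^2$ generic samples \cite{madden}. At fixed depth, its
connectivity capacity is therefore only of the order of the square root of its memorization
capacity. A fully gated network has about $2(L-1)n^2$ parameters, and to leading order only the
$n^2$ entries of $V_{L-1}$ count.

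\medskip\noindent{\bf Closed sublevel sets and global minima.}
The slack $\epsilon$ matters only in exceptional cases. The next two corollaries are proved in
Appendix \ref{app}.

\begin{corollary}\label{cor:closed}
In the setting of Theorem \ref{thm:upper}, the set $\{\Phi\le\alpha\}$ is connected for all but
countably many $\alpha$. For the square loss, any distinct inputs and almost all labels, the set of
global minima is nonempty and connected.
\end{corollary}

\noindent{\bf Permutations and classification.}
In the proof of Theorem \ref{thm:lower}, $\theta_1$ is obtained by permuting neurons of $\theta_0$.
The obstruction is not tied to this symmetry, or to regression.

\begin{corollary}\label{cor:perm}
Consider the architectures of Theorem \ref{thm:lower}.
\begin{enumerate}
\item[(a)] Let the network be plain, let $N_0\le N\le(n-1)(n-2)/2$, and take the data and the point
$\theta_0$ constructed for that theorem. There are parameters $\theta'$ of arbitrarily small loss
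such that \eqref{eq:barrier} holds for every path from $\theta_0$ to any permuted copy of
$\theta'$.
\item[(b)] There are $2N_0$ samples with labels $\pm1$ for which the set of perfect classifiers,
$\{\theta: y^jf_L(\theta,x^j)>0\text{ for all }j\}$, is disconnected.
\end{enumerate}
\end{corollary}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We need a rank statement and two facts about connectedness. The first combines Baum's grouping of
samples \cite{baum} with the triangular limit of \cite{NMH}.

\begin{claim}\label{cl:stair}
Let $z^1,\dots,z^N$ be distinct points of a Euclidean space. Let $\zeta^1,\dots,\zeta^N$ be row
vectors, any $\min(p,N)$ of which are linearly independent, and put $K=\lceil N/p\rceil$. There are
affine functions $g_1,\dots,g_K$ such that the matrix with rows
\[
\big(\sigma(g_1(z^j))\zeta^j,\ \dots,\ \sigma(g_K(z^j))\zeta^j\big),\qquad j\in[N],
\]
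has rank $N$. In particular, the vectors $(\sigma(g(z^j)))_{j\in[N]}$, with $g$ affine, span
$\RR^N$.
\end{claim}

\begin{proof}
Choose $u$ such that the numbers $\langle u,z^j\rangle$ are distinct. Sort the points by these
numbers and cut them into $K$ consecutive blocks of size at most $p$. Let $g_1$ be a constant with
$\sigma(g_1)\neq0$. For $m\ge2$, let $g_m(z)=w(\langle u,z\rangle-t_m)$, where $t_m$ strictly
separates blocks $m-1$ and $m$.

Column operations with the first group of columns replace $\sigma(g_m)$ by $\sigma(g_m)-\kappa_-$
for $m\ge2$. If $\kappa_1\ne0$, divide these factors by $w$. As $w\to\infty$, the $m$-th factor
tends to zero on the blocks before $m$. On the other blocks it tends to
$\kappa_1(\langle u,z^j\rangle-t_m)$ if $\kappa_1\neq0$, and to $\kappa_0-\kappa_-$ otherwise.
These limits are nonzero. The limit matrix is thus block triangular with diagonal blocks of full
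row rank, so the rank is $N$ for large $w$. The last assertion is the case $p=1$, $\zeta^j=1$.
\end{proof}

\begin{claim}\label{cl:conn}
(a) Let $O\subseteq(\RR^d)^m$ be open, and let $\Delta$ be a nonzero analytic function on
$(\RR^d)^{m-1}$. Suppose that $O$ contains every tuple from which one entry can be deleted so that
$\Delta\ne0$ on the rest. Then $O$ is connected and has full measure.

(b) An open subset of $\RR^d\times\RR^{d'}$ is connected if its projection to $\RR^d$ and all its
nonempty fibers are connected.
\end{claim}

\begin{proof}
(a) Full measure is clear. For almost every pair of tuples $(u,u')$, we have
\[
\Delta(u'_1,\dots,u'_{k-1},u_{k+1},\dots,u_m)\ne0\qquad\text{for all }k\in[m].
\]
Moving the entries from $u_k$ to $u_k'$ one at a time then gives a path in $O$. Any two balls in
$O$ contain such a pair.

(b) A partition into two open sets cannot split a fiber. It therefore projects to a partition of
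the base into two open sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $\theta=(\omega_1,\dots,\omega_H,v)$, where $\omega_l$ contains the parameters of layer $l$
for $l<H$. In the gated case, let $\omega_H=(W_H,b_H,W_L)$ and $v=(V_H,c_H)$. In the plain case,
let $\omega_H=(W_H,b_H)$ and $v=W_L$. Each $\omega_l$ is a tuple with one entry per neuron of layer
$l$. The outputs on the sample form a vector $M(\omega)v\in\RR^{Nn_L}$, with $M$ analytic in
$\omega$.

Put $p=n_{H-1}\ge2$ and consider the following open conditions.
\begin{itemize}
\item $(G_l)$, for $l\le H-2$: the vectors $f_l(x^j)$ are distinct.
\item $(G_{H-1})$: any $\min(p,N)$ of the vectors $\zeta^j=(f_{H-1}(x^j)^T,1)$ are linearly
independent.
\item $(G_H)$: the matrix $M(\omega)$ is onto.
\end{itemize}
Fix $\omega_1,\dots,\omega_{l-1}$ satisfying $(G_1),\dots,(G_{l-1})$. The inputs to layer $l$ are
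then distinct. If $(G_l)$ holds after one neuron of layer $l$ is deleted (with $p$ unchanged), it
holds for the whole layer. For a layer of $n_l-1$ neurons, $(G_l)$ reads $\Delta\ne0$, where
$\Delta$ is a product of squared distances or of Gram determinants. We check that no factor
vanishes identically, recalling that a gated neuron can imitate a plain one.

For $l\le H-2$, one neuron can separate any two given inputs. For $l=H-1$, fix $\min(p,N)$ samples.
By Claim \ref{cl:stair}, the constant vector on these samples can be completed to a basis by the
outputs of at most $p-1$ neurons. For $l=H$ in the gated case, give each output coordinate its own
group of $\lceil N/p\rceil$ neurons, by taking the rows of $W_L$ to be coordinate vectors, and apply
Claim \ref{cl:stair} to each group. For $l=H$ in the plain case, use the last assertion of that
claim.

By Claim \ref{cl:conn}(a), the values of $\omega_l$ satisfying $(G_l)$ form a connected set of full
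measure. By induction, Claim \ref{cl:conn}(b) and Fubini's theorem, the set $G$ of all $\omega$
satisfying $(G_1),\dots,(G_H)$ is open, connected and of full measure.

Suppose that $\{\Phi<\alpha\}$ is nonempty. For $\omega\in G$, the set
$\{v:\Phi(\omega,v)<\alpha\}$ is convex, and it is nonempty because $M(\omega)$ is onto. By Claim
\ref{cl:conn}(b), the part of $\{\Phi<\alpha\}$ lying over $G$ is connected. This part is dense in
the open set $\{\Phi<\alpha\}$, which is therefore connected.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first design a network of width one, called a channel. We then lock $n$ parallel copies of it
with few samples, and finally convert this rigidity into a barrier.

\subsection{A single channel}

A steep enough neuron is independent of any finite list of functions built before it, in the
following sense.

\begin{claim}\label{cl:steep}
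Let $\cV$ be a finite-dimensional space of analytic functions on $\RR$, and let $h$ be analytic and
nonconstant. There are $w\ne0$ and $\beta$ such that $g=wh+\beta$ has the following property. If
$P,Q,R\in\cV$ satisfy
\[
P+Q\sigma(g)+R\sigma'(g)\equiv0\qquad\text{or}\qquad P+Q\sigma(g)+R\sigma(g)^2\equiv0,
\]
then $P=Q=R=0$.
\end{claim}

\begin{proof}
Let $\tilde\rho$ be either $\rho'$ or $\rho^2$. We first show that $\rho$ and $\tilde\rho$ are
linearly independent over the polynomials. By Assumption \ref{ass}, $\rho$ is asymptotic to a
nonzero affine function at $-\infty$. So $\rho\not\equiv0$, and $\log|\rho(t)|=O(\log|t|)$ as
$t\to-\infty$. A relation with $\tilde\rho=\rho^2$ would make $\rho$ rational, contradicting its
decay at $+\infty$. A relation with $\tilde\rho=\rho'$ would make $\rho'/\rho$ rational. If this
rational function is $O(1/t)$, then $|\rho(t)|$ is bounded below by a power of $t$ at $+\infty$,
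which again contradicts the decay. Otherwise $\big|\log|\rho(t)|\big|$ grows at least linearly at
$-\infty$, which is also impossible.

Choose $s_0$ with $h'(s_0)\ne0$. Put $u=h-h(s_0)$ and $g=wu$, and use $u\in[-u_0,u_0]$ as a
coordinate near $s_0$. Substitute $\sigma(t)=\kappa_1t+\kappa_0+\rho(t)$. A nontrivial relation of
either type becomes a nontrivial relation
\begin{equation}\label{eq:rel}
P+Q\,\rho(wu)+R\,\tilde\rho(wu)\equiv0
\end{equation}
with new coefficients in $\cV'=\cV+u\cV+u^2\cV$, a space that does not depend on $w$.

Suppose that such relations exist along a sequence $w\to\infty$. Necessarily $(Q,R)\neq0$, so we
normalize $(Q,R)$ to have norm one. The supremum over $[u_0/2,u_0]$ is a norm on $\cV'$. Hence
\eqref{eq:rel} gives $\|P\|=O(w^{-m})$ for every $m$, in any norm on $\cV'$.

There is $k$ such that elements of $\cV'$ are determined by their Taylor polynomials of degree $k$
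at $u=0$. Substitute $u=z/w$ in the Taylor polynomials of $Q$ and $R$. The resulting pair of
polynomials in $z$ has coefficient norm $d_w\ge cw^{-k}$ for a fixed $c>0$, while the remainders
are $O(w^{-k-1})$ for bounded $z$. Divide \eqref{eq:rel} by $d_w$ and pass to a subsequence. In the
limit, $p_1(z)\rho(z)+p_2(z)\tilde\rho(z)\equiv0$ for a nonzero pair of polynomials. This was
excluded above, so every large $w$ works.
\end{proof}

Let $h_0(s)=s$. For $l=1,\dots,H$ in turn, let $\cV_l$ be the space of polynomials of degree at
most $L$ in
\[
h_0,\dots,h_{l-1},\ \sigma'(g_1),\dots,\sigma'(g_{l-1}).
\]
Choose $g_l=w_lh_{l-1}+\beta_l$ by applying Claim \ref{cl:steep} to $\cV_l$, and put
$h_l=\sigma(g_l)$. Let $(\gamma_l,\nu_l)=(0,1)$, except that in the gated case
$(\gamma_H,\nu_H)=(1,\nu)$, with $\nu$ chosen in Claim \ref{cl:hess}. Write
$t_l=\gamma_lh_{l-1}+\nu_l$.

The \emph{channel} with \emph{injections} $u,\hat u\in\RR^H$ is the composition of the maps
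\[
z\longmapsto\sigma(w_lz+\beta_l+u_l)\,(\gamma_lz+\nu_l+\hat u_l),\qquad l=1,\dots,H .
\]
Denote its output on the input $s$ by $\varphi(s;u,\hat u)$. At $u=\hat u=0$, define the following
functions of $s$:
\[
\varphi=h_Ht_H,\qquad q_l=\frac{\partial\varphi}{\partial u_l},\qquad
\hat q_l=\frac{\partial\varphi}{\partial\hat u_l},\qquad
K_l=\nabla^2_{(u_l,\hat u_l)}\varphi\in\RR^{2\times2}.
\]
Note that $\varphi=\hat q_H$ in the plain case, and $\varphi=\hat q_Hh_{H-1}+\nu\hat q_H$ in the
gated case.

Let $\cF$ be the list consisting of
\begin{itemize}
\item the monomials of degree at most two in $h_0,\dots,h_{H-1}$, including $1$;
\item $q_1h_0$, and $q_l$ and $q_lh_m$ for $l\in[H]$ and $0\le m\le l-2$;
\item $\hat q_l$ and $\hat q_lh_m$ for $l\in[H]$ and $0\le m\le l-1$.
\end{itemize}
It has $L(3L+1)/2\le2L^2$ members.

\begin{claim}\label{cl:indep}
For every $\nu$, the list $\cF$ is linearly independent.
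\end{claim}

\begin{proof}
A polynomial of degree at most two in $h_0,\dots,h_m$, with $m\geq1$, has the form
$P+Q\sigma(g_m)+R\sigma(g_m)^2$ with $P,Q,R\in\cV_m$. So the monomials are independent, by Claim
\ref{cl:steep} and induction starting from $1,s,s^2$.

A general relation reads $P+\sum_l(q_lA_l+\hat q_lB_l)\equiv0$. Here $P$ is a combination of the
monomials, and $B_l$ is affine in $h_0,\dots,h_{l-1}$. Moreover $A_1$ is affine in $h_0$, and $A_l$
is affine in $h_0,\dots,h_{l-2}$ for $l\ge2$. By the chain rule the sum equals $S_H$, where $S_0=0$
and
\[
S_l=\sigma'(g_l)\,t_l\,(A_l+w_lS_{l-1})+\sigma(g_l)\,(B_l+\gamma_lS_{l-1}).
\]
The coefficients of $\sigma'(g_l)$ and $\sigma(g_l)$ lie in $\cV_l$. Thus, if $S_l\in\cV_l$, Claim
\ref{cl:steep} gives
\[
S_l=0,\qquad A_l+w_lS_{l-1}=0,\qquad B_l+\gamma_lS_{l-1}=0 .
\]
For $l\ge2$ this implies $S_{l-1}=-A_l/w_l\in\cV_{l-1}$. Starting from $S_H=-P\in\cV_H$ and
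descending, we obtain these identities for every $l$. Hence $P$ and all $A_l,B_l$ vanish as
functions. Their coefficients vanish by the first paragraph.
\end{proof}

\begin{claim}\label{cl:hess}
One can choose $\nu$, points $r_-,r_+$ with $\varphi'(r_\pm)\ne0$, and real numbers $\mu_l^\pm$,
such that $\bar K_l=\mu_l^-K_l(r_-)+\mu_l^+K_l(r_+)$ satisfies the following. In the plain case,
$(\bar K_l)_{11}=1$ for all $l$. In the gated case, $\bar K_l$ is positive definite for $l<H$, and
$\bar K_H=\operatorname{diag}(1,0)$.
\end{claim}

\begin{proof}
By Claim \ref{cl:indep}, $\varphi$ is not an affine function of any of $h_0,\dots,h_{H-1}$. In the
plain case, $(K_l)_{11}$ is the second derivative of the output as a function of $g_l$, so it is
not identically zero. Take $r_-=r_+$ to be a point where neither $\varphi'$ nor any $(K_l)_{11}$
vanishes, and rescale.

Consider the gated case. For $l<H$, let $\chi_l$ be the composition of layers $l+1,\dots,H$ of the
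channel without injections, so that $\varphi=\chi_l(h_l)$. Evaluating $\chi_l$ and its derivatives
at $h_l$, and $\sigma$ and its derivatives at $g_l$, we have
\[
K_l=\chi_l''\begin{pmatrix}\sigma'^2&\sigma\sigma'\\ \sigma\sigma'&\sigma^2\end{pmatrix}
+\chi_l'\begin{pmatrix}\sigma''&\sigma'\\ \sigma'&0\end{pmatrix},\qquad
\det K_l=\chi_l'^2\Big(\frac{\chi_l''}{\chi_l'}\,D-\sigma'^2\Big),
\]
where $D=\sigma(\sigma\sigma''-2\sigma'^2)$. If $D\equiv0$, then $1/\sigma$ is locally affine,
which is impossible for a nonconstant analytic function on $\RR$. So we can fix $r_0$ with
$h_H'(r_0)\ne0$ and $D(g_l(r_0))\ne0$ for all $l<H$. All $h_l'(r_0)$ and $\sigma'(g_l(r_0))$ are
then nonzero. Choose $\nu$ so that
\[
\chi_{H-1}'(h_{H-1})=w_H\sigma'(g_H)(h_{H-1}+\nu)+\sigma(g_H)
\]
vanishes at $r_0$.

By the chain rule, every $\chi_l'$ vanishes at $h_l(r_0)$. As $\chi_l$ is not constant,
$\chi_l''/\chi_l'$ has a simple pole there. Hence $\det K_l>0$ immediately to the left or
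immediately to the right of $r_0$. For all $r_-<r_0<r_+$ close enough to $r_0$, we thus have
$\varphi'(r_\pm)\neq0$, and for each $l<H$ one of the matrices $K_l(r_\pm)$ is definite. Give that
matrix the appropriate weight $\pm1$, and the other one weight zero.

Finally,
\[
K_H=\sigma'(g_H)\begin{pmatrix}\varkappa&1\\1&0\end{pmatrix},\qquad
\varkappa=t_H\,\frac{\sigma''(g_H)}{\sigma'(g_H)},
\]
and $t_H$ is a nonconstant affine function of $g_H$. If $\varkappa$ were constant, then
$(t-t_0)\sigma''(t)=c\,\sigma'(t)$ for some constants $t_0,c$. The power series at $t_0$ would make
$\sigma$ a polynomial, contrary to Assumption \ref{ass}. So we may also require
$\varkappa(r_-)\neq\varkappa(r_+)$. Then $\operatorname{diag}(1,0)$ is a combination of $K_H(r_-)$
and $K_H(r_+)$.
\end{proof}

\subsection{Locking parallel channels}

Let $\theta^*$ be given by
\[
W_l=w_lI,\quad b_l=\beta_l\mathbf 1,\quad V_l=\gamma_lI,\quad c_l=\nu_l\mathbf 1,\quad
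W_L=a=(1-n,1,\dots,1)^T .
\]
It belongs to the given architecture, whichever lower layers are gated. Its output is
$f^*(x)=\sum_ka_k\varphi(x_k)$, and $\sum_ka_k=0$.

To remove rescaling symmetries, we work in an auxiliary affine space $\cA$ containing $\theta^*$.
Its elements are parameters with all hidden layers written in gated form, subject to the following
constraints.
\begin{itemize}
\item $W_L=a$, and $(W_l)_{kk}=w_l$ for $2\le l\le H$ and $k\in[n]$.
\item In the plain case, $V_l=0$ for all $l$. The vectors $c_l$ may vary.
\item The \emph{pivot} equals $1$. The pivot is $(V_H)_{11}$ in the gated case and $(c_H)_1$ in the
plain case.
\end{itemize}

Let $\xi=(E_l,e_l,\hat E_l,\hat e_l)_{l\in[H]}$ be a direction of $\cA$, its components
corresponding to $(W_l,b_l,V_l,c_l)$. Dots denote derivatives along $\theta^*+\varepsilon\xi$ at
$\varepsilon=0$. Put
\[
\eta_{lk}=e_{l,k}+\sum_iE_{l,ik}\,h_{l-1}(x_i),\qquad
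\hat\eta_{lk}=\hat e_{l,k}+\sum_i\hat E_{l,ik}\,h_{l-1}(x_i).
\]
In the perturbed network, the $k$-th neurons of all layers form a channel with input $x_k$. Its
injections are
\[
u_l=\varepsilon\eta_{lk}+\varepsilon^2\sum_iE_{l,ik}\dot f_{l-1,i}+O(\varepsilon^3),
\]
and similarly for $\hat u_l$. Let $\mathsf Q_s$ be the quadratic form of the full Hessian of
$\varphi(s;\cdot,\cdot)$ at zero. Then
\begin{align}
\dot f_L&=\sum_{k,l}a_k\big(q_l(x_k)\,\eta_{lk}+\hat q_l(x_k)\,\hat\eta_{lk}\big),\label{eq:first}\\
\ddot f_L&=\sum_ka_k\,\mathsf Q_{x_k}\big((\eta_{lk},\hat\eta_{lk})_{l\in[H]}\big)
+2\sum_{k,l,i}a_k\big(q_l(x_k)E_{l,ik}+\hat q_l(x_k)\hat E_{l,ik}\big)\dot f_{l-1,i}.\label{eq:second}
\end{align}

Let $\cU\subset\cF$ consist of $h_0,\dots,h_{H-1}$ and all $q_l$, together with all $\hat q_l$ in
the gated case only. By Claim \ref{cl:indep},
\begin{equation}\label{eq:transv}
\Span\cU\cap\Span\{1,\varphi\}=\{0\}.
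\end{equation}
For $\cI\subseteq[n]$, let $\cG_\cI$ be the space of functions of $(x_i)_{i\in\cI}$ with basis
\[
1,\qquad \psi(x_i)\quad(\psi\in\cF\setminus\{1\}),\qquad
\psi(x_i)\tilde\psi(x_k)\quad(\psi,\tilde\psi\in\cU,\ i<k),
\]
where $i,k\in\cI$. These functions are independent by Claim \ref{cl:indep}. Coefficients below
always refer to this basis.

For $r\in\{r_-,r_+\}$, the \emph{slice} $(\cI,r)$ is the set of inputs with $x_k=r$ for all
$k\notin\cI$. On it,
\[
f^*=\sum_{i\in\cI}a_i\big(\varphi(x_i)-\varphi(r)\big)\in\cG_\cI .
\]
Fix an open interval around $r$ on which $\varphi'\ne0$. Let $Z_{\cI,r}$ be the set of points of
the slice that have all coordinates in this interval and satisfy $f^*=0$.

\begin{claim}\label{cl:slice}
Let $|\cI|\ge5$. If $G\in\cG_\cI$ vanishes on $Z_{\cI,r}$, then $G$ is a constant multiple of
$f^*$ on the slice.
\end{claim}

\begin{proof}
Use the local coordinates $z_i=a_i(\varphi(x_i)-\varphi(r))$, $i\in\cI$, in which $Z_{\cI,r}$ is
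the hyperplane $\sum_iz_i=0$. Write $G=\sum_iG_i+\sum_{i<k}G_{ik}$, where $G_i$ depends on $x_i$
only, and $G_{ik}\in\Span\cU\otimes\Span\cU$ depends on $(x_i,x_k)$.

For distinct $i,k,i',k'\in\cI$, the function
$(\partial_i-\partial_{i'})(\partial_k-\partial_{k'})G$ vanishes on the hyperplane. It depends on
only four coordinates, and $|\cI|\ge5$, so it vanishes near the origin. Applying
$\partial_i\partial_k$ gives $\partial_i^2\partial_k^2G_{ik}=0$. On functions of $x_i$, the kernel
of $\partial_i^2$ is $\Span\{1,\varphi\}$. By \eqref{eq:transv} and analyticity, $\partial_i^2$ is
injective on $\Span\cU$. A tensor product of injective maps is injective, so $G_{ik}=0$.

Now $(\partial_i-\partial_k)G=0$ on the hyperplane gives $\partial_iG_i(z_i)=\partial_kG_k(z_k)$ for
all small $z_i,z_k$. These derivatives therefore equal a common constant $c$, and $G=c\sum_iz_i$
near the origin. Analyticity extends this to the slice.
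\end{proof}

The next claim is the core of the proof.

\begin{claim}\label{cl:cert}
For every $N\ge N_0$ there are points $x^1,\dots,x^N$, possibly repeated, with $f^*(x^j)=0$ and
$\partial f^*/\partial x_1(x^j)\ne0$, and a nonzero vector $\lambda\in\RR^N$, such that
\begin{enumerate}
\item[(i)] $\sum_j\lambda_j\dot f_L(x^j)=0$ for every direction $\xi$ of $\cA$;
\item[(ii)] $\sum_j\lambda_j\ddot f_L(x^j)>0$ for every direction $\xi\ne0$ such that
$\dot f_L(x^j)=0$ for all $j$.
\end{enumerate}
\end{claim}

\begin{proof}
\emph{The points.} Cover $[n]$ by $\lceil(n-1)/4\rceil$ sets of size five that all contain the
index $1$. Call them windows. For a window $\cI$ we have $a_k=1$ for all $k\notin\cI$, and
\[
\dim\cG_\cI\le5\cdot2L^2+10\,(3L)^2=100L^2 .
\]
For each window and each sign, choose at most $100L^2$ points of $Z_{\cI,r_\pm}$ such that every
element of $\cG_\cI$ vanishing at these points vanishes on $Z_{\cI,r_\pm}$. Consider the linear
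functional on $\cG_\cI$ given by
\[
\Lambda_\cI^\pm(G)=\sum_{l\in[H]}\sum_{i\in\cI}\mu_l^\pm\cdot
\big[\text{coefficient of }h_{l-1}(x_i)^2\text{ in }G\big].
\]
It annihilates $f^*$. By Claim \ref{cl:slice}, it is a linear combination of the evaluations at the
chosen points. The coefficients of these combinations, over all windows and both signs, form
$\lambda$. They are not all zero, since the $\mu_l^\pm$ are not.

In the gated case we add further points. The functions $\hat q_H(x_k)$ and
$\hat q_H(x_k)h_{H-1}(x_i)$, for $i,k\in[n]$, span a subspace $\mathcal W\subseteq\cG_{[n]}$ of
dimension $n^2+n$. Add at most $n^2+n$ points of $Z_{[n],r_+}$ such that every element of
$\mathcal W$ vanishing at them vanishes on $Z_{[n],r_+}$. Give them weight $\lambda_j=0$.

The windows use at most $50L^2(n+2)\le70L^2n$ points, so the total is at most $N_0$. Pad the list
to length $N$ with repeated points of weight zero. At every point,
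$\partial f^*/\partial x_1=a_1\varphi'(x_1)\neq0$.

\emph{First order.} Consider a slice $(\cI,r)$ with $1\in\cI$. On it, $\eta_{lk}$ and
$\hat\eta_{lk}$ are affine in $(h_{l-1}(x_i))_{i\in\cI}$. The terms of \eqref{eq:first} with
$k\notin\cI$ are therefore combinations of $1$ and the $h_m(x_i)$. The terms with $k\in\cI$ expand
into multiples of pairwise different basis elements, none of which is a monomial in the
$h_m(x_i)$. Here we use that $E_{l,kk}=0$ for $l\ge2$, and that $\hat E_l=0$ in the plain case.
Thus $\dot f_L\in\cG_\cI$, and no $h_m(x_i)^2$ occurs in it. This proves (i).

Now let $\dot f_L$ vanish at all the points, and let $\cI$ be a window. By Claim \ref{cl:slice},
$\dot f_L=cf^*$ on each of its two slices. Consider the basis element $(\hat q_Hh_{H-1})(x_1)$ in
the gated case, or $\hat q_H(x_1)$ in the plain case. Its coefficient in $f^*$ is $a_1\neq0$. Its
coefficient in $\dot f_L$ is zero, because the pivot is fixed. Hence $c=0$, and comparing all
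coefficients gives
\begin{equation}\label{eq:inside}
\eta_{lk}=\hat\eta_{lk}=0\ \text{ on the slice},\qquad E_{l,ik}=\hat E_{l,ik}=0,
\qquad\text{for all } i,k\in\cI,\ l\in[H].
\end{equation}

\emph{Second order.} We evaluate \eqref{eq:second} on the slice. By \eqref{eq:inside}, the
channels in $\cI$ have zero first variation in every layer. A channel outside $\cI$ has the
constant input $r$. Its first variation in layer $l-1$ is thus a fixed linear combination of its
first-order injections in layers $1,\dots,l-1$. So it is affine in the $h_m(x_i)$ with $i\in\cI$
and $m\le l-2$. By the definition of $\cF$ and $\cU$, the second sum in \eqref{eq:second} therefore
lies in $\cG_\cI$ and contains no $h_m(x_i)^2$.

In the first sum only the indices $k\notin\cI$ remain, and for them $a_k=1$ and $x_k=r$. This sum
is a polynomial of degree at most two in the $h_m(x_i)$, so it lies in $\cG_\cI$. Put
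$d_{lik}=(E_{l,ik},\hat E_{l,ik})^T$. Since $h_{l-1}(x_i)$ enters only the injections of layer $l$,
the coefficient of $h_{l-1}(x_i)^2$ is $\sum_{k\notin\cI}d_{lik}^TK_l(r)\,d_{lik}$. Summing over
windows and signs, we get
\[
\sum_j\lambda_j\ddot f_L(x^j)=\sum_{\cI}\ \sum_{i\in\cI,\ k\notin\cI}\ \sum_{l\in[H]}
d_{lik}^T\,\bar K_l\,d_{lik}.
\]
By Claim \ref{cl:hess}, every term is nonnegative.

Suppose that the sum is zero. Each $i$ lies in a window, so Claim \ref{cl:hess} and
\eqref{eq:inside} give $E_l=0$ for all $l$, and $\hat E_l=0$ for $l<H$. Then \eqref{eq:inside}
gives $e_l=0$ for all $l$, and $\hat e_l=0$ for $l<H$. In the plain case $\hat E_H=0$, so also
$\hat e_H=0$, and $\xi=0$. In the gated case, \eqref{eq:first} now shows that
$\dot f_L\in\mathcal W$. It vanishes at the added points, hence on $Z_{[n],r_+}$. The argument
leading to \eqref{eq:inside} then applies with $\cI=[n]$, and gives $\hat E_H=0$ and $\hat e_H=0$.
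Again $\xi=0$, which proves (ii).
\end{proof}

\subsection{From rigidity to a barrier}\label{sec:barrier}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take the points of Claim \ref{cl:cert} and the label vector $y=-\lambda$. Let $F(\theta)\in\RR^N$
be the vector of outputs, so that $F(\theta^*)=0$.

\emph{Step 1: outputs near $\theta^*$ do not point toward $y$.} We show that there is
$\varrho\in(0,\frac12)$ with
\begin{equation}\label{eq:cone}
\langle y,F(\vartheta)\rangle<\delta\,\|y\|\,\|F(\vartheta)\|
\qquad\text{for all }\vartheta\in\cA\text{ with }\|\vartheta-\theta^*\|=\varrho .
\end{equation}
Otherwise the inequality fails at points $\vartheta_m=\theta^*+\varepsilon_m\xi_m$, where
$\varepsilon_m\downarrow0$ and the unit vectors $\xi_m$ converge to some $\xi$. By Claim
\ref{cl:cert}(i) and Taylor's formula, with derivatives taken along $\xi$,
\[
0\le\delta\|y\|\,\|F(\vartheta_m)\|\le-\langle\lambda,F(\vartheta_m)\rangle
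=-\frac{\varepsilon_m^2}2\Big(\sum_j\lambda_j\ddot f_L(x^j)+o(1)\Big).
\]
Hence $F(\vartheta_m)=O(\varepsilon_m^2)$, and so $\dot f_L(x^j)=0$ for all $j$. By Claim
\ref{cl:cert}(ii), the right-hand side is then negative for large $m$, a contradiction.

\emph{Step 2: the dataset.} The strict inequality \eqref{eq:cone} holds on a compact sphere, so it
persists under small changes of the inputs and labels. Recall that $f^*(x^j)=0$ and
$\partial f^*/\partial x_1(x^j)\ne0$. For small $\varepsilon>0$, we can therefore move the inputs
slightly so that they become distinct and satisfy $f^*(x^j)=\varepsilon y^j$. To do so, first
perturb their second coordinates, and then solve for the first ones. From now on $F$ refers to
these inputs, and \eqref{eq:cone} still holds.

Let $\theta_0$ be $\theta^*$ with $W_L$ replaced by $a/\varepsilon$. Let $\theta_1$ be obtained from
$\theta_0$ by exchanging the first two neurons of layer $1$. Both have zero loss.

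\emph{Step 3: an open set enclosing $\theta_0$.} For a parameter $\theta$ of the given
architecture, put
\[
s_{lk}=(W_{l+1})_{kk}/w_{l+1}\quad(l<H),\qquad s_{Hk}=(W_L)_k/a_k .
\]
Suppose that these numbers are nonzero, and write all hidden layers in gated form. For every neuron
$(l,k)$, multiply its column of $V_l$ and its entry of $c_l$ by $s_{lk}$, and divide its outgoing
weights by $s_{lk}$. This preserves the output. Let $\tau(\theta)$ be the resulting pivot. If it is
nonzero, divide $(V_H,c_H)$ by it. We obtain a point $\Pi(\theta)\in\cA$, depending continuously on
$\theta$, with
\[
F(\theta)=\tau(\theta)\,F(\Pi(\theta)).
\]
Define the open set
\[
\cK=\big\{\theta:\ \text{all }s_{lk}\ne0,\ \ \tau(\theta)>0,\ \ \|\Pi(\theta)-\theta^*\|<\varrho\big\}.
\]
It contains $\theta_0$, since $\Pi(\theta_0)=\theta^*$ and $\tau(\theta_0)=1/\varepsilon$. It does
not contain $\theta_1$, for which $(W_2)_{11}=0$. So every path between them meets $\partial\cK$.

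Let $\theta\in\partial\cK$, and take a sequence in $\cK$ converging to it. Along the sequence,
$|s_{lk}(c_l)_k-1|<\frac12$ for $l<H$. Hence $s_{lk}\ne0$ at $\theta$ for $l<H$, and $\tau$
converges to a limit $\tau_\infty\ge0$. If $\tau_\infty=0$, then $F(\theta)=0$.

Suppose that $\tau_\infty>0$. Along the sequence, the number $s_{Hk}/\tau$ in the plain case, or
$(V_H)_{kk}\,s_{Hk}/(s_{H-1,k}\,\tau)$ in the gated case, stays within $\frac12$ of $1$. So
$s_{Hk}\ne0$ at $\theta$ as well, and $\Pi$ is defined and continuous there. Since
$\theta\notin\cK$, we must have $\|\Pi(\theta)-\theta^*\|=\varrho$. By \eqref{eq:cone}, we conclude
that
\begin{equation}\label{eq:boundary}
F(\theta)=0\quad\text{or}\quad\langle y,F(\theta)\rangle<\delta\|y\|\,\|F(\theta)\|,
\qquad\text{for every }\theta\in\partial\cK .
\end{equation}
In both cases,
\[
\|F(\theta)-y\|^2\ge\|F(\theta)\|^2-2\delta\|y\|\,\|F(\theta)\|+\|y\|^2\ge(1-\delta^2)\|y\|^2 .
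\]
As $\Phi(0)=\|y\|^2/N$, this proves \eqref{eq:barrier}, in fact for every path from $\theta_0$ that
leaves $\cK$. Step 3 used the data only through \eqref{eq:cone}, so the bound holds for all nearby
datasets.
\end{proof}

\section{Concluding Remarks}

For smooth activations, the width $\sqrt N$ proposed in \cite{NBM} is the right threshold, with
leading constant one, once the last hidden layer is gated. For plain networks of fixed depth no
sublinear width suffices, so some condition on the solutions or on the data is unavoidable there.

Our results leave several cases open. \emph{(i)} Both proofs use analyticity, and we do not know
whether Theorem \ref{thm:upper} holds for ReLU gates. \emph{(ii)} The datasets of Theorem
\ref{thm:lower} are stable under perturbation, but they are specially designed, and their dimension
is at least the width. We make no claim about random or low-dimensional inputs below the threshold.
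\emph{(iii)} The factor $L^2$ comes from the size of the list $\cF$. Whether it can be removed
determines whether a depth growing quickly with $N$ can lower the thresholds.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proof of Corollary \ref{cor:closed}}

The set $\{\Phi\le\alpha\}$ is the closure of the connected set $\{\Phi<\alpha\}$, unless $\alpha$
is the value of a local minimum. Each such value is the minimum of $\Phi$ over a ball with rational
center and radius. So there are only countably many of them.

For the second assertion, use the notation of Section \ref{sec:upper}, and let
$F(\omega,v)=M(\omega)v$. For a label vector $y$, the set of global minima is $F^{-1}(y)$. Its part
over $G$ is the image of the connected set $\{(\omega,v):\omega\in G\}$ under the continuous map
\[
(\omega,v)\mapsto\big(\omega,\ v+M^T(MM^T)^{-1}(y-Mv)\big),\qquad M=M(\omega).
\]
This part is therefore nonempty and connected. It remains to show that it is dense in $F^{-1}(y)$
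for almost every $y$.

By Sard's theorem, almost every $y$ is a regular value of $F$. Cover the regular points by countably
many charts in which $F$ is a coordinate projection. The set $\{(\omega,v):\omega\notin G\}$ is
null. By Fubini's theorem, for almost every $y$ it meets the fiber over $y$ in a null subset of
that fiber, in every chart. This gives the required density. \qed

\subsection{Proof of Corollary \ref{cor:perm}}

(a) A parameter with a zero entry in $W_L$ lies outside $\cK$, and so do all its permuted copies.
It is thus enough to approximate the labels using at most $n-1$ neurons of layer $H$.

Choose the lower layers to satisfy $(G_{H-1})$, and put $z^j=f_{H-1}(x^j)$. Any $n$ of these points
are affinely independent. Sort them along a direction as in Claim \ref{cl:stair}, and cut them into
at most $\lfloor(n-1)/2\rfloor$ consecutive blocks of size at most $n-1$. An affine function can
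take arbitrary values on a block. To block $m$ we assign two neurons with opposite output weights.
They compute a multiple of
\[
\sigma(wg_m+A_m)-\sigma(wg_m+B_m),
\]
where $g_m,A_m,B_m$ are affine functions of $z$, and we let $w\to\infty$.

If $\kappa_1\ne0$, take $g_m$ negative on the blocks before $m$ and positive on the others. The
difference tends to zero on the former and to $\kappa_1(A_m-B_m)$ on the latter. So in the limit
the labels can be matched one block after another.

If $\kappa_1=0$, take $g_m$ to vanish on block $m$ and at no other point $z^j$, which is possible
by affine independence. The difference tends to $\sigma(A_m)-\sigma(B_m)$ on block $m$ and to zero
elsewhere. This gives arbitrary small values on the block, and the output weights scale them to the
labels.

(b) Take the $N_0$ points of Claim \ref{cl:cert}. List each of them twice, with weights
$\lambda_j+c$ and $-c$, where $c>\max_j|\lambda_j|$. The conclusions of the claim still hold, and
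now all weights are nonzero. Run the argument of Section \ref{sec:barrier} with the new vector
$y=-\lambda$ and with $\delta=\min_j|y^j|/\|y\|$. Use the signs of the $y^j$ as class labels.

Both $\theta_0$ and $\theta_1$ are perfect classifiers. Every perfect classifier $\theta$ has
$F(\theta)\ne0$ and
\[
\langle y,F(\theta)\rangle=\sum_j|y^j|\,|F_j(\theta)|\ge\delta\|y\|\,\|F(\theta)\| .
\]
By \eqref{eq:boundary}, none of them lies on $\partial\cK$, which separates $\theta_0$ from
$\theta_1$. \qed

\end{document}
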